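\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Growth of Trade-offs at Improperly Efficient Solutions\\ in Linear Fractional Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Geoffrion's improper efficiency is characterized and measured for linear fractional vector optimization problems with arbitrary polyhedral convex constraint sets. We prove that the best trade-off bound of an efficient solution on the ball of radius $\rho$ has the exact order $\rho^\gamma$, where $\gamma=\max\{1/r,1-1/s\}$ and $r,s\in\{1,2,\dots,\infty\}$ are computed by linear programming. This gives a necessary and sufficient condition for improper efficiency, which closes the gap between the conditions of Huong and Yen. All the possible exponents are found for given numbers of criteria and variables. We also show that every semialgebraic set, multiplied by a half-line, is the set of improperly efficient solutions of some problem. Improper efficiency of a given point can be tested in polynomial time, whereas deciding whether such a point exists is complete for the existential theory of the reals.
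\end{abstract}

\section{Introduction}\label{S1}

An efficient solution of a vector optimization problem is properly efficient in the sense of Geoffrion~\cite{Ge} if every gain in one criterion is at most a fixed multiple of the loss in some other criterion. Otherwise it is improperly efficient. Related notions for general ordering cones are due to Borwein~\cite{Bo} and Benson~\cite{Be}. Isermann~\cite{Is} proved that linear problems have no improperly efficient solutions. Choo~\cite{Ch} proved the same for \emph{linear fractional vector optimization problems} (LFVOPs), a class studied by Choo and Atkins~\cite{CA}, provided that the constraint set is bounded.

\smallskip
Choo's theorem fails on unbounded sets. Sufficient conditions for Geoffrion's proper efficiency in that case were given by Huong, Yao and Yen~\cite{HYY1,HYY2} and by Huong, Wen, Yao and Yen~\cite{HWYY}. Borwein's proper efficiency was treated in~\cite{HLYZ}. For approximate solutions, Tuyen~\cite{Tu} extended Choo's theorem, and Huong~\cite{Hu} showed that in a linear problem either all or none of the approximately efficient solutions are proper.

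\smallskip
The work closest to ours is that of Huong and Yen~\cite{HY}. They gave a condition under which every efficient solution of an LFVOP is improper, and a necessary condition for a given efficient solution to be improper. Each condition involves one recession direction of the constraint set. They asked how the gap between the two can be narrowed (Question~1 of~\cite{HY}), and whether one problem can have both proper and improper efficient solutions (Question~2 of~\cite{HY}, raised also in~\cite{HYY2}). We know of no published answer to either question.

\smallskip
The present paper closes the gap, and it determines how fast the trade-offs grow at an improper solution. Let $M(\bar x,\rho)$ be the best Geoffrion constant of an efficient solution $\bar x$ with respect to the feasible points within distance $\rho$. Our main result (Theorem~\ref{main}) says that $M(\bar x,\rho)$ has the exact order $\rho^{\gamma(\bar x)}$, where
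$$\gamma(\bar x)=\max\Big\{\frac1{r(\bar x)},\ 1-\frac1s\Big\}.$$
The numbers $r(\bar x)$ and $s$ are obtained by iterating a monotone map on sets of criteria, starting from the full set and from the empty set respectively. No regularity assumption is needed. The sufficient condition of~\cite{HY} turns out to be exactly the extreme case $s=\infty$, and no fixed number of recession directions suffices in our criterion. We answer Question~2 affirmatively, and show that the improper solutions can form a cylinder over any prescribed semialgebraic set.

\smallskip
The proof of the main theorem uses only Farkas' lemma. Bounding trade-offs by linear programming multipliers goes back to~\cite{Is,Ch}. Our iteration resembles the facial reduction of Borwein and Wolkowicz~\cite{BW}, whose length governs the exponent in Sturm's error bounds~\cite{St}, but no result of these two papers is used.

\smallskip
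Section~\ref{S2} fixes the notation and defines $r(\bar x)$ and $s$. Section~\ref{S3} gives lower bounds for the trade-offs, hence sufficient conditions for improper efficiency. Section~\ref{S4} proves the matching upper bounds, compares the outcome with~\cite{HY}, and lists the possible exponents. Section~\ref{S5} deals with the set of all improper solutions and with computational complexity. Two open questions are stated in Section~\ref{S6}.

\section{Preliminaries}\label{S2}

Let $K=\{x\in\R^n: Cx\le d\}$ be a nonempty polyhedral convex set, with recession cone $0^+K=\{v: Cv\le0\}$. Let $m\ge2$ and $I=\{1,\dots,m\}$. For $j\in I$ put
$$q_j(x)=b_j^Tx+\beta_j,\qquad f_j(x)=\frac{a_j^Tx+\alpha_j}{q_j(x)},$$
where $a_j,b_j\in\R^n$, $\alpha_j,\beta_j\in\R$, and $q_j>0$ on $K$. We study the problem
$$\text{(VP)}\qquad\text{Minimize }\ f(x)=(f_1(x),\dots,f_m(x))\ \text{ subject to }\ x\in K.$$
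A point $\bar x\in K$ is \emph{efficient} if no $x\in K$ satisfies $f(x)\le f(\bar x)$ and $f(x)\ne f(\bar x)$. The set of efficient points is $E$. Unit coordinate vectors are written $e_j$.

An affine function that is bounded below on $K$ attains its minimum there and does not decrease along recession directions. Hence
\begin{equation}\label{pos}
\min_{x\in K}q_j(x)>0,\qquad b_j^Tv\ge0\quad(j\in I,\ v\in0^+K).
\end{equation}

Fix $\bar x\in K$ and set
$$c_j=a_j-f_j(\bar x)b_j=q_j(\bar x)\nabla f_j(\bar x),\qquad g_j(x)=c_j^T(x-\bar x).$$
Note that $c_j^Tv=a_j^Tv$ whenever $b_j^Tv=0$. The \emph{gain} in criterion $i$ and the \emph{largest loss} at $x\in K$ are
$$G_i(x)=f_i(\bar x)-f_i(x),\qquad \delta(x)=\max\Big\{0,\ \max_{j\in I}\big(f_j(x)-f_j(\bar x)\big)\Big\}.$$
A direct computation gives
\begin{equation}\label{basic}
f_j(x)-f_j(\bar x)=\frac{g_j(x)}{q_j(x)},\qquad g_j(x)\le\delta(x)q_j(x)\qquad(j\in I,\ x\in K).
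\end{equation}

\begin{definition}
For $\bar x\in E$ and $\rho\ge1$, let
$$M(\bar x,\rho)=\inf\big\{M\ge1:\ G_i(x)\le M\delta(x)\ \text{ for all } i\in I,\ x\in K\text{ with }\|x-\bar x\|\le\rho\big\}.$$
The point $\bar x$ is \emph{properly efficient} if $M(\bar x,\cdot)$ is bounded, and \emph{improperly efficient} otherwise.
\end{definition}

This is a restatement of Geoffrion's definition~\cite{Ge}. The set of properly efficient points is $E^{Ge}$. We write $A\lesssim B$, or $B\gtrsim A$, if $A\le\kappa B$ with a constant $\kappa>0$ which may depend on the problem and on $\bar x$, but not on the variables $x$, $t$, $\rho$.

\begin{lemma}\label{farkas}
Let $\varphi_0,\dots,\varphi_k$ be affine functions with linear parts $\ell_0,\dots,\ell_k$.
\begin{itemize}
\item[\rm(i)] Suppose that $\ell_0(v)\le0$ whenever $v\in0^+K$ and $\ell_1(v),\dots,\ell_k(v)\le0$. Then there are $\mu_1,\dots,\mu_k\ge0$ and $\kappa\ge0$ such that $\varphi_0\le\sum_{l=1}^k\mu_l\varphi_l+\kappa$ on $K$.
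\item[\rm(ii)] Suppose that all the $\varphi_l$ vanish at $\bar x$, and that $\varphi_0(x)\le0$ whenever $x\in K$ and $\varphi_1(x),\dots,\varphi_k(x)\le0$. Then the same conclusion holds with $\kappa=0$.
\end{itemize}
\end{lemma}

\begin{proof}
In case (i), Farkas' lemma~\cite[Chapter~7]{Sc} gives $\ell_0(x)=\sum\mu_l\ell_l(x)+\lambda^TCx$ with $\mu\ge0$, $\lambda\ge0$, and $\lambda^TCx\le\lambda^Td$ on $K$. In case (ii), let $C_0$ consist of the rows of $C$ that are active at $\bar x$. If $C_0v\le0$, then $\bar x+tv\in K$ for small $t>0$. So Farkas' lemma applies with $C_0$ in place of $C$, and $\lambda^TC_0(x-\bar x)\le0$ on $K$.
\end{proof}

For $i\in I$ and $J\subset I$, define
\begin{align*}
W_i(J)&=\{v\in0^+K:\ b_i^Tv=0,\ \ c_j^Tv\le0\ \text{ for all } j\in J\},\\
T_i(J)&=\{j\in I:\ b_j^Tv=0\ \text{ for all } v\in W_i(J)\}.
\end{align*}
Then $i\in T_i(J)$, and $J\subset J'$ implies $T_i(J)\subset T_i(J')$. For each $j\notin T_i(J)$ choose $v\in W_i(J)$ with $b_j^Tv>0$, and add up the chosen vectors. By~\eqref{pos}, the sum $w\in W_i(J)$ satisfies
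$$b_j^Tw>0\quad\Longleftrightarrow\quad j\notin T_i(J).$$
Any vector of $W_i(J)$ with this property is called a \emph{maximal direction} of $W_i(J)$. Now put
$$U_i^0=I,\quad U_i^{k+1}=T_i(U_i^k),\qquad\qquad L_i^0=\emptyset,\quad L_i^{k+1}=T_i(L_i^k).$$
By monotonicity, the sets $U_i^k$ decrease and the sets $L_i^k$ increase. Each sequence is constant as soon as two consecutive terms agree, so both are constant for $k\ge m$. All these sets except $L_i^0$ contain $i$.

\begin{definition}
Let $r_i(\bar x)$ be the least integer $k\ge0$ for which the system
\begin{equation}\label{sys}
x\in K,\qquad g_i(x)<0,\qquad g_j(x)\le0\quad(j\in U_i^k)
\end{equation}
has a solution. Let $s_i$ be the least integer $k\ge1$ such that $a_i^Tv\ge0$ for all $v\in W_i(L_i^k)$. In both cases the value is $\infty$ if there is no such $k$. Put
$$r(\bar x)=\min_{i\in I}r_i(\bar x),\qquad s=\max_{i\in I}s_i .$$
\end{definition}

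By~\eqref{basic}, $\bar x\in E$ if and only if $r(\bar x)\ge1$. For such a point we set, with $1/\infty=0$,
$$\gamma(\bar x)=\max\Big\{\frac1{r(\bar x)},\ 1-\frac1s\Big\}\in[0,1].$$

\begin{lemma}\label{indep}
For all $i\in I$ and $k\ge0$,
\begin{equation}\label{WL}
W_i(L_i^k)=\{v\in0^+K:\ b_i^Tv=0,\ \ a_j^Tv\le0\ \text{ for all } j\in L_i^k\}.
\end{equation}
Consequently, the sets $L_i^k$ and the numbers $s_i$, $s$ do not depend on $\bar x$.
\end{lemma}

\begin{proof}
Formula~\eqref{WL} is trivial for $k=0$. Suppose it holds for $k$. Since $L_i^k\subset L_i^{k+1}$, both sides of~\eqref{WL} for $k+1$ lie in $W_i(L_i^k)$. On this cone, $b_j^Tv=0$ and so $c_j^Tv=a_j^Tv$ for every $j\in L_i^{k+1}$. Hence the two sides agree. By~\eqref{WL}, the passage from $L_i^k$ to $L_i^{k+1}$ does not involve $\bar x$.
\end{proof}

\section{Sufficient Conditions}\label{S3}

Huong and Yen~\cite[Theorem~2]{HY} proved that $E^{Ge}=\emptyset$ under a hypothesis which, in view of~\eqref{pos}, can be written as follows.
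\begin{itemize}
\item[(H)] There are $v\in0^+K$ and $i\in I$ such that $b_i^Tv=0$, $a_i^Tv<0$, and $a_j^Tv\le0$ for every $j$ with $b_j^Tv=0$.
\end{itemize}
We introduce two further conditions. The first reduces to (H) when $w=0$. The second depends on $\bar x$ and on an integer $k\ge0$.
\begin{itemize}
\item[(C)] There are $u,w\in0^+K$ such that, for $Z=\{j\in I: b_j^Tu=b_j^Tw=0\}$, one has $a_j^Tu\le0$ for all $j\in Z$ and $a_i^Tu<0$ for some $i\in Z$.
\item[(D$_k$)] There are $v^1,\dots,v^k\in0^+K$ and $\hat x\in K$ such that, for $I_0=I$ and $I_l=\{j\in I_{l-1}: b_j^Tv^l=0\}$, one has
$$\langle\nabla f_j(\bar x),v^l\rangle=0\qquad(1\le l\le k,\ j\in I_{l-1}),$$
$f_j(\hat x)\le f_j(\bar x)$ for all $j\in I_k$, and $f_i(\hat x)<f_i(\bar x)$ for some $i\in I_k$.
\end{itemize}
Thus in (D$_k$) each direction keeps the remaining criteria constant and removes those whose denominators grow along it. After $k$ steps, $\bar x$ is no longer efficient for the criteria that are left.

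\begin{proposition}\label{dict}
The following assertions hold.
\begin{itemize}
\item[\rm(i)] Condition {\rm(H)} holds with the index $i$ if and only if $s_i=\infty$.
\item[\rm(ii)] Condition {\rm(C)} holds if and only if $s\ge2$.
\item[\rm(iii)] $r(\bar x)$ is the least $k$ for which {\rm(D$_k$)} holds, and $r(\bar x)=\infty$ if there is no such $k$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $v$ and $i$ satisfy (H), and put $J=\{j: b_j^Tv=0\}$. Then $v\in W_i(J)$, so $T_i(J)\subset J$. By induction, $L_i^k\subset J$ and $v\in W_i(L_i^k)$ for all $k$. Hence $s_i=\infty$.

Conversely, let $s_i=\infty$ and $L=L_i^m$, so that $T_i(L)=L$. Take $u\in W_i(L)$ with $a_i^Tu<0$ and a maximal direction $w$ of $W_i(L)$. For $v=u+w$ we have $\{j:b_j^Tv=0\}=L$. By~\eqref{WL}, $a_j^Tv\le0$ for $j\in L$, and $a_i^Tv\le a_i^Tu<0$ because $i\in L$.

(ii) Under (C), both $u$ and $w$ lie in $W_i(\emptyset)$, so $L_i^1\subset Z$. By~\eqref{WL}, $u\in W_i(L_i^1)$, whence $s_i\ge2$. Conversely, if $s_i\ge2$, take $u\in W_i(L_i^1)$ with $a_i^Tu<0$ and a maximal direction $w$ of $W_i(\emptyset)$. Then $Z=L_i^1$ and (C) holds.

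(iii) Suppose (D$_k$) holds with the index $i\in I_k$. We claim that $U_i^l\subset I_l$ for $0\le l\le k$. This is clear for $l=0$. If $U_i^{l-1}\subset I_{l-1}$, then $v^l\in W_i(U_i^{l-1})$. So every $j\in U_i^l$ satisfies $b_j^Tv^l=0$ and $j\in I_{l-1}$, which proves the claim. Therefore $\hat x$ solves~\eqref{sys}, and $r(\bar x)\le k$.

Now let $r=r(\bar x)=r_i(\bar x)<\infty$. For $1\le l\le r$, let $v^l$ be a maximal direction of $W_i(U_i^{l-1})$. Then $I_l=U_i^l$, and $c_j^Tv^l\le0$ for $j\in I_{l-1}$. If one of these inequalities were strict, take the first $l$ for which this happens. Then $v^1,\dots,v^{l-1}$ and $\hat x=\bar x+v^l$ would satisfy (D$_{l-1}$), giving $r\le l-1$, which is false. So all of them are equalities, and (D$_r$) holds with any solution $\hat x$ of~\eqref{sys} for $k=r$.
\end{proof}

\begin{theorem}\label{lower}
For every $\bar x\in E$ one has $M(\bar x,\rho)\gtrsim\rho^{\gamma(\bar x)}$ for $\rho\ge1$. In particular, $\bar x$ is improperly efficient if {\rm(C)} holds, or if {\rm(D$_k$)} holds for some $k$.
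\end{theorem}

\begin{proof}
Since $M(\bar x,\rho)\ge1$, it suffices to consider large $\rho$. We construct feasible polynomial curves $x(t)$, $t\ge1$.

\emph{Case 1: $r:=r(\bar x)=r_i(\bar x)<\infty$.} Let $\hat x$ solve~\eqref{sys} for $k=r$, let $v^k$ be a maximal direction of $W_i(U_i^{k-1})$ for $1\le k\le r$, and put
\begin{equation}\label{curve}
x(t)=\hat x+t^rv^1+t^{r-1}v^2+\dots+tv^r .
\end{equation}
For $j\in U_i^r$ we have $g_j(x(t))\le g_j(\hat x)\le0$. As $i\in U_i^r$ and $q_i(x(t))=q_i(\hat x)$, it follows that $G_i(x(t))\ge G_i(\hat x)>0$. Any other index $j$ lies in $U_i^{l-1}\setminus U_i^l$ for some $l\in\{1,\dots,r\}$. Then $c_j^Tv^k\le0$ for $k\le l$, and $b_j^Tv^l>0$. Together with~\eqref{pos}, this yields
$$g_j(x(t))\lesssim t^{r-l},\qquad q_j(x(t))\gtrsim t^{r-l+1}.$$
Hence
\begin{equation}\label{curveest}
G_i(x(t))\gtrsim1,\qquad\delta(x(t))\lesssim t^{-1},\qquad\|x(t)-\bar x\|\lesssim t^r .
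\end{equation}
Taking $t$ to be a small constant multiple of $\rho^{1/r}$ gives $M(\bar x,\rho)\gtrsim\rho^{1/r}$.

\emph{Case 2: $2\le s=s_i<\infty$.} Let $w^k$ be a maximal direction of $W_i(L_i^{k-1})$ for $1\le k\le s-1$. Choose $w^s\in W_i(L_i^{s-1})$ with $a_i^Tw^s<0$, and put
$$x(t)=\bar x+tw^1+t^2w^2+\dots+t^sw^s .$$
The function $q_i$ is constant on this curve, so $G_i(x(t))\gtrsim t^s$ for large $t$. Given $j\in I$, let $l$ be the largest number in $\{0,\dots,s-1\}$ with $j\notin L_i^l$. If $l\ge1$, then $b_j^Tw^l>0$. So $q_j(x(t))\gtrsim t^l$, and this is also true for $l=0$. For $l+2\le k\le s$ we have $j\in L_i^{k-1}$, hence $c_j^Tw^k\le0$. So $g_j(x(t))\lesssim t^{l+1}$. Therefore $\delta(x(t))\lesssim t$. Since $\|x(t)-\bar x\|\lesssim t^s$, we obtain $M(\bar x,\rho)\gtrsim\rho^{(s-1)/s}$.

\emph{Case 3: $s=\infty$.} By Proposition~\ref{dict}(i), some $v$ and $i$ satisfy (H). As in~\cite{HY}, take $x(t)=\bar x+tv$. Then
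$$f_j(x(t))-f_j(\bar x)=\frac{t\,c_j^Tv}{q_j(\bar x)+t\,b_j^Tv}$$
is bounded above for each $j$, while $G_i(x(t))\gtrsim t$. Thus $M(\bar x,\rho)\gtrsim\rho$.

The three cases prove the estimate. The last assertion follows from Proposition~\ref{dict}.
\end{proof}

The next example produces every finite value of $r(\bar x)\ge1$ and of $s$.

\begin{example}\label{chain}
Let $N\ge1$. Consider variables $x_0,\dots,x_N\ge0$ and the $N+1$ criteria
$$f_0(x)=-x_0,\qquad f_k(x)=\frac{x_{k-1}}{1+x_k}\quad(k=1,\dots,N),$$
with one of the two modifications below. Take $\bar x=0$, so that $c_0=-e_0$ and $c_k=e_{k-1}$. If $f(x)\le0$, then $x_0=\dots=x_{N-1}=0$ and $f(x)=0$. Hence $0\in E$. For $i\ge1$ we have $g_i\ge0$ on $K$ and $a_i^Tv\ge0$ on $0^+K$, so $r_i(0)=\infty$ and $s_i=1$. Only the index $i=0$ remains.

(a) Add the constraint $x_0\le1$. Here $m=n=N+1$. Since $v_0=0$ on $0^+K$, we have $s_0=1$. For $l\ge1$,
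$$W_0(\{0,\dots,l\})=\{v\ge0: v_0=\dots=v_{l-1}=0\}.$$
So $U_0^k=\{0,\dots,N-k\}$ for $k\le N$. System~\eqref{sys} is solvable exactly when $1\notin U_0^k$. Thus $r(0)=N$, $s=1$, and $\gamma(0)=1/N$.

(b) Instead, replace the variable $x_N$ by $0$. Here $m=N+1$ and $n=N$. As $W_0(I)=\{0\}$, all the sets $U_0^k$ equal $I$, and $r_0(0)=\infty$. By induction on $k=1,\dots,N$,
$$L_0^k=\{0\}\cup\{N-k+1,\dots,N\},\qquad W_0(L_0^k)=\{v\ge0: v_{N-k}=\dots=v_{N-1}=0\}.$$
Thus $r(0)=\infty$, $s=N$, and $\gamma(0)=1-1/N$. For $N\ge2$, all the efficient solutions are improper although (H) fails.
\end{example}

\section{Necessary Conditions}\label{S4}

We now show that the estimate of Theorem~\ref{lower} is exact, so that its conditions are also necessary.

\begin{theorem}\label{main}
For every $\bar x\in E$ there is a constant $\kappa\ge1$ such that
\begin{equation}\label{law}
\kappa^{-1}\rho^{\gamma(\bar x)}\le M(\bar x,\rho)\le\kappa\,\rho^{\gamma(\bar x)}\qquad\text{for all }\rho\ge1 .
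\end{equation}
Consequently, $\bar x$ is improperly efficient if and only if {\rm(C)} holds or {\rm(D$_k$)} holds for some $k\ge1$.
\end{theorem}

\begin{proof}
By Theorem~\ref{lower} and Proposition~\ref{dict}, only the upper bound has to be proved. Fix $i\in I$, and write $r_i=r_i(\bar x)$, $\delta=\delta(x)$ and $Q_J=\sum_{j\in J}q_j$, with $Q_\emptyset=0$. Let $x\in K$ and $\|x-\bar x\|\le\rho$, where $\rho\ge1$. We must show that $G_i\lesssim\rho^{\gamma(\bar x)}\delta$. By~\eqref{pos} and~\eqref{basic},
\begin{equation}\label{crude}
q_i\gtrsim1,\qquad Q_I\lesssim\rho,\qquad G_i\lesssim\rho .
\end{equation}

\emph{Step 1: two inequalities.} Let $J\subset I$. By~\eqref{pos}, the equality $b_i^Tv=0$ in the definition of $W_i(J)$ can be replaced by $b_i^Tv\le0$. The linear part of $Q_{T_i(J)}$ vanishes on $W_i(J)$. So Lemma~\ref{farkas}(i) bounds $Q_{T_i(J)}$ on $K$ by a nonnegative combination of $q_i$, the $g_j$ with $j\in J$, and the constant~$1$. Using $g_j\le\delta q_j$ and $q_i\gtrsim1$, we get
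\begin{equation}\label{key}
Q_{T_i(J)}\lesssim q_i+\delta\,Q_J .
\end{equation}
Next, if $0\le k<r_i$, then~\eqref{sys} has no solution. By Lemma~\ref{farkas}(ii), $-g_i$ is bounded on $K$ by a nonnegative combination of the $g_j$ with $j\in U_i^k$. Hence
\begin{equation}\label{mult}
G_i=\frac{-g_i}{q_i}\lesssim\delta\,\frac{Q_{U_i^k}}{q_i}\qquad(0\le k<r_i).
\end{equation}
Since $\bar x\in E$, the value $k=0$ is allowed, and it gives $G_i\lesssim\rho\,\delta$. This settles the case $s=\infty$. From now on, $s<\infty$.

\emph{Step 2: a bound independent of $\rho$.} Applying~\eqref{key} to $L_i^0=\emptyset,L_i^1,\dots$ in turn yields
$$Q_{L_i^k}\lesssim(1+\delta)^{k-1}q_i\qquad(1\le k\le s_i).$$
On $W_i(L_i^{s_i})$ we have $-c_i^Tv=-a_i^Tv\le0$. As in the proof of~\eqref{key}, Lemma~\ref{farkas}(i) gives $-g_i\lesssim q_i+\delta\,Q_{L_i^{s_i}}$. Therefore
\begin{equation}\label{large}
G_i\lesssim(1+\delta)^{s_i}.
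\end{equation}

\emph{Step 3: small losses.} We show that, for some constant $\delta_0\in(0,1]$,
\begin{equation}\label{small}
G_i\lesssim\rho^{1/r_i}\,\delta\qquad\text{whenever }\delta\le\delta_0 .
\end{equation}
Suppose first that $r_i=\infty$. The set $J=U_i^m$ satisfies $T_i(J)=J$, so~\eqref{key} reads $Q_J\le\kappa_1(q_i+\delta Q_J)$ with a constant $\kappa_1\ge1$. For $\delta\le\delta_0:=1/(2\kappa_1)$ this implies $Q_J\le2\kappa_1q_i$. Then~\eqref{mult} with $k=m$ gives $G_i\lesssim\delta$.

Suppose now that $r_i<\infty$, and take $\delta_0=1$. For $\delta\le1$, repeated use of~\eqref{key} yields $Q_{U_i^k}\lesssim q_i+\delta^kQ_I$ for $0\le k<r_i$. So~\eqref{mult} with $k=r_i-1$ and~\eqref{crude} give
$$G_i\lesssim\delta\,\big(1+\delta^{r_i-1}\rho\big).$$
If $\delta\le\rho^{-1/r_i}$, the right-hand side is at most $2\rho^{1/r_i}\delta$. If $\rho^{-1/r_i}<\delta\le1$, then~\eqref{large} gives $G_i\lesssim1\le\rho^{1/r_i}\delta$. This proves~\eqref{small}.

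\emph{Step 4: large losses.} If $\delta>\delta_0$, then~\eqref{large} and~\eqref{crude} imply
$$G_i\lesssim\min\{\delta^{s_i},\rho\}\le(\delta^{s_i})^{1/s_i}\rho^{1-1/s_i}=\rho^{1-1/s_i}\,\delta .$$
Both $1/r_i$ and $1-1/s_i$ are at most $\gamma(\bar x)$, so the upper bound in~\eqref{law} follows.
\end{proof}

Let us compare Theorem~\ref{main} with the necessary condition of Huong and Yen.

\begin{proposition}[{\cite[Theorem~3]{HY}}]\label{old}
If $\bar x\in E\setminus E^{Ge}$, then some nonzero $v\in0^+K$ has at least one of the following properties:
\begin{itemize}
\item[\rm(c)] $b_i^Tv=0$ and $a_i^Tv\le0$ for some $i\in I$;
\item[\rm(d)] $\langle\nabla f_j(\bar x),v\rangle=0$ for all $j\in I$.
\end{itemize}
\end{proposition}

\begin{remark}\label{rays}
Theorem~\ref{main} contains Proposition~\ref{old}. Under (C), the vector $u$ satisfies (c) with a strict inequality. Under (D$_k$) with $k$ minimal, $v^1$ is nonzero and satisfies (c) and (d) simultaneously. In the latter case $f$ is constant on the half-line $\bar x+\R_+v^1$, by~\eqref{basic}. Since (C) forces $E^{Ge}=\emptyset$, we conclude that $E\setminus E^{Ge}$ is a union of half-lines whenever $E^{Ge}\ne\emptyset$. The theorems of Isermann and Choo are also special cases: if every $b_j$ is orthogonal to $0^+K$, then $Z=I_k=I$, and each of (C) and (D$_k$) contradicts the efficiency of $\bar x$.
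\end{remark}

The number $r(\bar x)$ has a meaning of its own. A point $\bar x\in E$ is \emph{Borwein properly efficient}~\cite{Bo} if the contingent cone to $f(K)+\R^m_+$ at $f(\bar x)$ meets $-\R^m_+$ only at the origin. Sufficient conditions for this property were given in~\cite{HLYZ}. The following one is exact.

\begin{corollary}
A point $\bar x\in E$ is Borwein properly efficient if and only if $r(\bar x)=\infty$.
\end{corollary}

\begin{proof}
Let $r(\bar x)=\infty$. The first half of Step~3 does not use the assumption $s<\infty$. It shows that $G_i(x)\lesssim\delta(x)$ for all $i$ and all $x\in K$ with $\delta(x)$ small enough. Suppose that $x^k\in K$, $y^k\ge f(x^k)$, $y^k\to f(\bar x)$, $\tau_k>0$, and $\tau_k(y^k-f(\bar x))\to w\le0$. Then $\delta(x^k)\to0$ and $\tau_k\delta(x^k)\to0$. Hence $-w_i\le\limsup_k\tau_kG_i(x^k)\le0$ for all $i$, that is, $w=0$.

Let $r(\bar x)=r_i(\bar x)<\infty$, and take the curve~\eqref{curve}. By~\eqref{curveest}, the point
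$$y(t)=f(\bar x)-t^{-1/2}e_i+\delta(x(t))\sum_{j\ne i}e_j$$
satisfies $y(t)\ge f(x(t))$ for large $t$. Moreover, $y(t)\to f(\bar x)$ and $t^{1/2}(y(t)-f(\bar x))\to-e_i$. So $-e_i$ lies in the contingent cone.
\end{proof}

Next we determine which exponents occur.

\begin{theorem}\label{spectrum}
Fix $m\ge2$ and $n\ge1$. If $r(\bar x)$ is finite, then $r(\bar x)\le\min\{m,n\}-1$. If $s$ is finite, then $s\le\min\{m-1,n\}$. The set of values of $\gamma(\bar x)$, taken over all problems with $m$ criteria and $n$ variables and all their efficient solutions, is
$$\{0,1\}\ \cup\ \Big\{\frac1k:\ 1\le k\le\min\{m,n\}-1\Big\}\ \cup\ \Big\{1-\frac1k:\ 1\le k\le\min\{m-1,n\}\Big\}.$$
\end{theorem}

\begin{proof}
Let $r=r(\bar x)=r_i(\bar x)<\infty$, and take $v^1,\dots,v^r,\hat x$ as at the end of the proof of Proposition~\ref{dict}. By the minimality of $r$, the sets $U_i^0,\dots,U_i^r$ decrease strictly. They all contain $i$, so $r\le m-1$. For $j\in U_i^{l-1}\setminus U_i^l$, the vector $b_j$ is orthogonal to $v^1,\dots,v^{l-1}$ but not to $v^l$. The vector $c_i$ is orthogonal to $v^1,\dots,v^r$ but not to $\hat x-\bar x$. Hence $v^1,\dots,v^r,\hat x-\bar x$ are linearly independent, and $r\le n-1$.

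Let $2\le s=s_i<\infty$, and put $W^k=W_i(L_i^k)$. These cones decrease with $k$. By the minimality of $s_i$, the sets $L_i^1,\dots,L_i^s$ increase strictly, and some $u\in W^{s-1}$ has $a_i^Tu<0$. For $0\le k\le s-2$ and $j\in L_i^{k+2}\setminus L_i^{k+1}$, the vector $b_j$ is orthogonal to $W^{k+1}$ but not to $W^k$. Thus
$$n\ge\dim W^0>\dots>\dim W^{s-1}\ge1,$$
and $s\le n$. Suppose that $L_i^1=\{i\}$, and let $w$ be a maximal direction of $W^0$. Then $u+\varepsilon w$ satisfies (H) with the index $i$ for small $\varepsilon>0$, contrary to $s_i<\infty$. So $|L_i^1|\ge2$ and $m\ge|L_i^s|\ge s+1$.

It remains to realize the listed values. Example~\ref{chain}(a) gives $1/k$ with $m=n=k+1$. Example~\ref{chain}(b) gives $1-1/k$ with $m=k+1$, $n=k$, including the value $0$ for $k=1$. The value $1$ occurs for $K=\R_+$, $f(x)=(-x,x/(1+x))$ and $\bar x=0$, where (H) holds. Adding zero criteria, or variables constrained to be zero, does not change $M(\bar x,\rho)$. By~\eqref{law}, it does not change $\gamma(\bar x)$ either.
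\end{proof}

\begin{remark}
For $m=2$ and $\bar x\in E$ we have $r(\bar x),s\in\{1,\infty\}$. So $\bar x$ is improper if and only if (H) or (D$_1$) holds, and one recession direction is enough. In general, no fixed number is enough. In Example~\ref{chain}(a), condition (C) fails and (D$_k$) requires $k\ge N$. The origin is even properly efficient on $K\cap V$ for every proper linear subspace $V\subset\R^{N+1}$. Indeed, (C) or (D$_k$) for the restricted problem implies the same condition for the original one, and Theorem~\ref{spectrum} would allow $k\le\dim V-1<N$.
\end{remark}

\section{The Set of Improperly Efficient Solutions}\label{S5}

Condition (C) concerns all the efficient solutions at once, while (D$_k$) may hold at some of them only. This answers Question~2 of~\cite{HY} already for $m=n=2$.

\begin{example}\label{mixed}
Let $K=[-1,1]\times\R_+$, $f_1(x)=-x_1$, and $f_2(x)=x_1/(1+x_2)$. A point with $x_1>0$ is improved by increasing $x_2$, and a point with $x_1<0<x_2$ by decreasing $x_2$. Every other feasible point $\bar x$ has $f_2(\bar x)=\bar x_1\le0$. For such a point, $f(x)\le f(\bar x)$ implies $\bar x_1\le x_1\le\bar x_1(1+x_2)\le\bar x_1$, hence $f(x)=f(\bar x)$. So these points form $E$.

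We have $0^+K=\R_+e_2$ and $a_1^Te_2=a_2^Te_2=0$, so (C) fails. Condition (D$_1$) requires $\langle\nabla f_2(\bar x),e_2\rangle=0$, that is, $\bar x_1=0$. In that case it holds with $v^1=e_2$ and $\hat x=(1,0)$. Therefore
$$E^{Ge}=[-1,0)\times\{0\},\qquad E\setminus E^{Ge}=\{0\}\times\R_+ .$$
\end{example}

Recall that a subset of $\R^N$ is \emph{semialgebraic} if it is a finite union of sets of the form
\begin{equation}\label{block}
B=\{\xi\in\R^N:\ P_B(\xi)=0,\ \ R(\xi)>0\ \text{ for all }R\in\mathcal R_B\},
\end{equation}
where $P_B$ is a polynomial and $\mathcal R_B$ is a finite set of polynomials. By the Tarski--Seidenberg theorem, $E\setminus E^{Ge}$ and the level sets of $r(\cdot)$ are always semialgebraic. The next theorem is a converse. By Remark~\ref{rays}, the half-line factor in it cannot be omitted.

\begin{theorem}\label{universal}
Let $h\ge1$, and let $\nu:\R^N\to\{1,\dots,h\}\cup\{\infty\}$ have semialgebraic level sets. Then there is a problem {\rm(VP)} with $s=1$,
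$$E=\R^N\times\R_+\times\{0\},\qquad\text{and}\qquad r(\xi,z_0,0)=\nu(\xi)\ \text{ on }E.$$
In particular, for every semialgebraic set $S\subset\R^N$ there is a problem with this efficient set and with $E\setminus E^{Ge}=S\times\R_+\times\{0\}$.
\end{theorem}

\begin{proof}
For $1\le k\le h$, write $\{\nu=k\}$ as a finite union of sets $B$ of the form~\eqref{block}, and give each of them the label $k(B)=k$. Let $\Delta\ge1$ bound the degrees of all the polynomials involved. We replace monomials by new variables, as is usual in polynomial optimization (see, e.g.,~\cite{La}).

The variables are $\xi\in\R^N$, the scalars $z_0,\dots,z_h$, and, for each $B$, a scalar $\eta_B$ and a vector $y_B=(y_{B,\theta})$ indexed by the multi-indices $\theta$ with $|\theta|\le\Delta$. For $P=\sum P_\theta\xi^\theta$ put $\widehat P(y_B)=\sum P_\theta y_{B,\theta}$. The polyhedron $K$ is defined by $z_0\ge z_1\ge\dots\ge z_h\ge0$ and, for all $B$, $\theta$ and $R\in\mathcal R_B$, by
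$$|y_{B,\theta}|\le\tfrac12,\qquad|y_{B,\theta}|\le z_{k(B)},\qquad\widehat{P_B}(y_B)=0,\qquad0\le\eta_B\le y_{B,0},\qquad\eta_B\le\widehat R(y_B).$$
The criteria are
$$\psi_k=\frac{z_k}{1+z_{k-1}},\qquad\pm\,\xi_l,\qquad\pm\,\frac{\xi_l+y_{B,\theta+e_l}}{1+y_{B,\theta}},\qquad-\eta_B,$$
for $1\le k\le h$, $1\le l\le N$, $|\theta|<\Delta$, and all $B$. Both signs are included. All the denominators are positive on $K$.

If $z_1>0$, then increasing $z_0$ lowers $\psi_1$ and changes no other criterion. The feasible points with $z_1=0$ are exactly the points $\bar x=(\bar\xi,\bar z_0,0)$ with $\bar z_0\ge0$. For such a point, $f(x)\le f(\bar x)$ forces $z_1=0$ and $\xi=\bar\xi$, hence $f(x)=f(\bar x)$. This proves the formula for $E$. Fix $\bar x\in E$.

The cone $0^+K$ consists of the vectors whose $y$- and $\eta$-components vanish and whose $z$-components are nonnegative and nonincreasing. Let $A$ be the set of all criteria other than $\psi_1,\dots,\psi_h$. For $j\in A$ the vector $b_j$ is orthogonal to $0^+K$, so $A\subset T_i(J)$ for all $i$ and $J$. If $i$ belongs to a pair of opposite criteria, its partner lies in $L_i^1$ and in every $U_i^k$. Hence $s_i=1$ and $r_i(\bar x)=\infty$. The same values are obtained if $i$ is a criterion $\psi_k$, because then $g_i=z_k\ge0$ on $K$ and $a_i^Tv\ge0$ on $0^+K$.

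Now let $i$ be the criterion $-\eta_B$. Then $a_i$ is orthogonal to $0^+K$, so $s_i=1$. Thus $s=1$. For $0\le k\le h$, the cone $W_i(A\cup\{\psi_{k+1},\dots,\psi_h\})$ consists of the recession directions supported on $z_0,\dots,z_k$. By induction,
$$U_i^k=A\cup\{\psi_l:\ k<l\le h\}\qquad(k\ge0).$$
So~\eqref{sys} asks for a feasible point with
$$\eta_B>0,\qquad z_l=0\ \ (l>k),\qquad\xi=\bar\xi,\qquad y_{B',\theta+e_l}=\bar\xi_l\,y_{B',\theta}\ \ \text{for all }B',\ |\theta|<\Delta,\ l\le N.$$
The last equations say that $y_{B',\theta}=\bar\xi^\theta y_{B',0}$ for $|\theta|\le\Delta$. In particular, $\widehat P(y_B)=y_{B,0}P(\bar\xi)$ whenever $\deg P\le\Delta$. A solution has $y_{B,0}\ge\eta_B>0$, so the constraints give $\bar\xi\in B$ and $z_{k(B)}>0$. The latter implies $k\ge k(B)$.

Conversely, let $\bar\xi\in B$ and $k\ge k(B)$. Take $\xi=\bar\xi$, $z_0=\dots=z_{k(B)}=1$, $y_{B,\theta}=\varepsilon\bar\xi^\theta$, $\eta_B=\varepsilon^2$, and set all the other variables to zero. For small $\varepsilon>0$ this is a solution. Hence $r_i(\bar x)=k(B)$ if $\bar\xi\in B$, and $r_i(\bar x)=\infty$ otherwise. Taking the minimum over all criteria gives $r(\bar x)=\nu(\bar\xi)$.

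For the last assertion, take $\nu=1$ on $S$ and $\nu=\infty$ elsewhere, and apply Theorem~\ref{main}.
\end{proof}

We finish with the cost of checking our conditions for rational data. The class $\exists\R$ consists of the decision problems that reduce in polynomial time to the existential theory of the reals, and it contains NP. Two known facts are needed.
\begin{itemize}
\item[(F1)] Deciding whether a multivariate integer polynomial of degree at most four has a real zero is $\exists\R$-complete; see~\cite[problem (A1)]{SCM}.
\item[(F2)] A decision problem lies in $\exists\R$ if its yes-instances, and only these, have a certificate consisting of polynomially many real numbers that is accepted by a polynomial-time algorithm on a real RAM~\cite{EHM}.
\end{itemize}

\begin{theorem}\label{complexity}
Consider problems {\rm(VP)} with rational data.
\begin{itemize}
\item[\rm(i)] For a rational point $\bar x\in K$, the numbers $r(\bar x)$ and $s$ can be computed by $O(m^3)$ linear feasibility tests. Hence one can decide whether $\bar x$ is improperly efficient, and compute $\gamma(\bar x)$ when $\bar x\in E$, in polynomial time.
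\item[\rm(ii)] Deciding whether {\rm(VP)} has an improperly efficient solution is $\exists\R$-complete. So is deciding whether it has a properly efficient solution. Both problems remain $\exists\R$-hard when $E$ is a given nonempty polyhedral cone.
\end{itemize}
\end{theorem}

\begin{proof}
(i) One has $j\notin T_i(J)$ if and only if the system $v\in W_i(J)$, $b_j^Tv\ge1$ is feasible. So all the sets $U_i^k$ and $L_i^k$ with $k\le m$ are found by at most $2m^3$ tests. To find $s_i$, test the systems $v\in W_i(L_i^k)$, $a_i^Tv\le-1$ for $1\le k\le m$. To find $r_i(\bar x)$, note that~\eqref{sys} is solvable if and only if
$$C_0v\le0,\qquad c_i^Tv\le-1,\qquad c_j^Tv\le0\quad(j\in U_i^k)$$
is feasible, with $C_0$ as in Lemma~\ref{farkas}. Again only $k\le m$ is needed. All these systems have polynomial size, and linear feasibility is decidable in polynomial time~\cite[Chapter~13]{Sc}.

(ii) The standing assumptions on (VP) can be checked by linear programming. As a certificate, take a real point $\bar x\in K$ and, for each test in (i), either a solution or a Farkas certificate of infeasibility. From these data a real RAM determines $r(\bar x)$ and $s$ in polynomial time. By Theorem~\ref{main} and (F2), both problems belong to $\exists\R$.

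For hardness, let $P$ be a polynomial as in (F1), in $N$ variables. We use the construction of Theorem~\ref{universal} with $h=1$, $\Delta=4$ and at most two sets $B$. It has $O(N^4)$ variables, constraints and criteria, and it is carried out in polynomial time. With the single set $B=\{P=0\}$, an improperly efficient solution exists if and only if $P$ has a real zero. With the two sets $\{P>0\}$ and $\{-P>0\}$, a properly efficient solution exists if and only if $P$ has a real zero.
\end{proof}

\begin{remark}
The conditions of~\cite{HY} address the equalities $E^{Ge}=\emptyset$ and $E^{Ge}=E$. By Theorem~\ref{complexity}(ii), neither equality has an exact criterion that can be checked in polynomial time, unless ${\rm P}={\rm NP}$. This is why our exact criterion is stated for a given point.
\end{remark}

\section{Conclusions}\label{S6}

An efficient solution of an LFVOP can be improper for exactly two reasons. One is condition (C), which involves two recession directions and does not depend on the solution. The other is condition (D$_k$), which involves a chain of at most $\min\{m,n\}-1$ directions. The associated numbers $s$ and $r(\bar x)$ give the exact growth order of the trade-offs. Together with Example~\ref{mixed} and Theorem~\ref{universal}, this settles both questions of~\cite{HY}.

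\smallskip
Our hardness proof uses a growing number of criteria, and our constants depend on $\bar x$. This leaves two questions.

\smallskip
\textbf{Question 1:} \emph{For fixed $m$, can the equality $E=E^{Ge}$ be decided in polynomial time?}

\smallskip
\textbf{Question 2:} \emph{For which problems with $E=E^{Ge}$ does a single Geoffrion constant serve all the efficient solutions?}

\end{document}
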